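# Beyond the Divergence of the Empirical NTK: Overtrained ReLU Networks Reach the Global Maximum Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the cross-entropy loss, the empirical Neural Tangent Kernel (NTK) of a finite network eventually leaves its infinite-width limit. This paper determines what the network learns afterwards. We study fully connected ReLU networks in the NTK parameterization, with Gaussian initialization and with all parameters trained by unregularized gradient flow. The last hidden layer has width $m\to\infty$, and any earlier hidden layers have width $M$ with $M/m\to\infty$. For two or more hidden layers, our result holds for every set of distinct inputs in the unit ball and every labeling. The classifier at time $\exp(s\sqrt m)$ approaches the NTK support vector machine as $s\to0$. As $s\to\infty$, it approaches the set of *global* solutions of a convex, non-Hilbertian max-margin problem. For one hidden layer the same holds for affinely independent inputs in the open unit ball, and the limiting margin is exactly optimal at every sufficiently large finite width. We neither smooth the ReLU nor assume that the dynamics converges. As a consequence, we obtain a task on which the network first fits its sample while predicting at chance, and later generalizes from polynomially many examples, although the NTK needs stretched-exponentially many.

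## 1 Introduction

Neural classifiers are routinely trained long after they have fitted their data, and their test accuracy sometimes improves dramatically during this period (Power et al., 2022). A theory of classification should therefore say which function long training selects.

For regression with the square loss, the Neural Tangent Kernel of Jacot et al. (2018) answers this question for wide networks: the empirical NTK stays nearly constant, and the network performs kernel regression. Yu et al. (2025) showed that the kernel does not stay constant under the cross-entropy loss. At every finite width, the empirical NTK eventually deviates from the NTK by an amount that does not shrink with the width. They left open what should replace NTK theory.

Divergence of the kernel does not by itself settle what happens to the classifier. The kernel might grow while the decision boundary stays in place. The network might also drift to a poor stationary point that depends on its initialization. This paper shows that, for the wide networks described above, overtraining solves a specific convex problem globally, and that the solution can generalize far better than the NTK.

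### 1.1 Related Work

Ji & Telgarsky (2020a) analyze the logistic loss within the kernel regime. Plenk et al. (2026) keep a classifier in that regime for all time by regularization or label smoothing. We keep the loss unchanged and follow the network out of the kernel regime.

For homogeneous networks that have fitted the data, Lyu & Li (2020) proved that a smoothed normalized margin increases and that limit directions are KKT points of the margin problem. Ji & Telgarsky (2020b) proved convergence in direction. For ReLU networks, such limits need not be even locally optimal (Vardi et al., 2022). Global optimality is known for special geometries, such as orthogonally separable data with small initialization (Phuong & Lampert, 2021; Wang & Pilanci, 2022).

The closest work is that of Chizat & Bach (2020). They identify the limit of an infinitely wide two-layer network as the variation-norm max-margin classifier, and they observe numerically that a kernel phase can precede it. Their main theorem needs a differentiable activation, and it assumes that both the neuron distribution and the normalized residuals converge. Their ReLU version concerns input distributions with a density and needs further assumptions. Convergence is also assumed in the recent mean-field results of Petit et al. (2026). Wei et al. (2019) reach the optimal margin by adding regularization and noise. Telgarsky (2023) bounds the margin of plain ReLU gradient flow from below in terms of the NTK margin, treats widely separated clusters, and obtains the global optimum when hidden weights are forbidden to rotate.

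Kernel-to-rich transitions have been proved for diagonal linear networks (Moroshko et al., 2020) and, with weight decay and a KKT point as the endpoint, for smooth homogeneous networks (Lyu et al., 2024). Delayed generalization has also been proved for ridge regression (Xu et al., 2026). Chen et al. (2022) study a mean-field layer placed on top of a frozen, infinitely wide layer.

### 1.2 Main Content and Contributions

We first identify the classifier at both ends of the time scale $\log t\asymp\sqrt m$, at every depth (Theorem 1). For one hidden layer we then let $t\to\infty$ at fixed width and obtain the exact optimum (Theorem 2). Finally, we show that passing from the early classifier to the late one can take the test error from chance to nearly zero (Theorem 3).

The monotonicity of the margin is due to Lyu & Li (2020). The principle that a suboptimal limit is refuted by faster-growing neurons is due to Chizat & Bach (2020). The difficulty with ReLU is to find such neurons. Its flow is not invertible, so an initial distribution with full support can develop holes. Our main new step, Lemma 4, constructs neurons that avoid every kink until an arbitrarily late time and then grow at nearly the optimal rate.

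Section 2 gives the setting, and Section 3 defines the kernels and the two classifiers. Section 4 states the results, Section 5 sketches the proof, and Section 6 discusses limitations. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Basic Settings and Notations

Let $\mathcal X$ be the closed unit ball of $\mathbb R^d$. The sample consists of distinct points $x_1,\dots,x_n\in\mathcal X$ with arbitrary labels $y_i\in\{\pm1\}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\Delta$ for the probability simplex in $\mathbb R^n$. The ReLU is $\sigma(z)=\max\{z,0\}$. Its subdifferential $\partial\sigma(z)$ is $\{0\}$, $[0,1]$ or $\{1\}$ according as $z<0$, $z=0$ or $z>0$.

### 2.2 Neural Network

**Fully connected network.** We use the parameterization of Yu et al. (2025), with $L\ge1$ hidden layers:
$$
\alpha^0(x)=x,\qquad h^l=W^l\alpha^{l-1}+b^l,\qquad \alpha^l=\sqrt{2/m_l}\,\sigma(h^l),\qquad f(x)=a\cdot\alpha^L(x).
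$$
All entries of the parameter vector $\theta$ are initialized independently from $\mathcal N(0,1)$. The widths are $m_L=m$ and $m_1=\dots=m_{L-1}=M$. Whenever $m\to\infty$, we require $M/m\to\infty$, at any rate. This requirement is void for $L=1$.

**Loss function and gradient flow.** Let $\ell(z)=\log(1+e^{-z})$ and $\mathcal L=\sum_i\ell(y_if(x_i))$. A *solution* is a locally absolutely continuous path such that, for almost every $t$,
$$
\frac{d\theta}{dt}=\sum_i u_iy_i\nabla_\theta f(x_i),\qquad u_i=\frac1{1+e^{y_if(x_i)}}.
$$
Here $\nabla_\theta f(x_i)$ is any convex combination of gradients computed by backpropagation, with each $\sigma'(0)$ given any value in $[0,1]$. This includes all Clarke gradient flows, and our results hold for every solution.

An absolutely continuous function $h$ has $h'=0$ almost everywhere on $\{h=0\}$. Hence $(\sigma\circ h)'=\chi h'$ almost everywhere, for any $\chi\in\partial\sigma(h)$. The chain rule therefore holds along solutions, and $d\mathcal L/dt=-|d\theta/dt|^2$. In particular, solutions extend to all $t\ge0$.

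When the network $f_t$ classifies the sample correctly, we normalize it as
$$
\hat f_t=f_t\big/\min_iy_if_t(x_i).
$$

## 3 Neural Tangent Kernel

### 3.1 The Kernels and Their Strict Positive Definiteness

Put $\Sigma^1(x,x')=\Theta^1(x,x')=x\cdot x'+1$. For a centered Gaussian process $G$ with covariance $\Sigma^l$, define
$$
\Sigma^{l+1}(x,x')=2\,\mathbb E\big[\sigma(G(x))\sigma(G(x'))\big]+1,\qquad
\Theta^{l+1}=2\,\mathbb P\big(G(x)>0,G(x')>0\big)\,\Theta^l+\Sigma^{l+1}.
$$
The NTK of the network is $K_{\rm NT}=\Theta^{L+1}-1$. The late phase involves $\Theta:=\Theta^L$, the NTK of a single preactivation in the last hidden layer. On $\mathcal X$ we have $\Theta(x,x)\le R^2:=L(L+3)/2$.

**Assumption 1.** The matrix $(\Theta(x_i,x_k))_{i,k}$ is strictly positive definite and has positive entries.

For $L=1$, this says that the inputs are affinely independent and contain no antipodal pair of unit vectors. That holds for almost every sample with $n\le d+1$. For $L\ge2$ it always holds, by the following known fact (compare Yu et al., 2025, Proposition 1).

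**Proposition 1.** For $l\ge2$, the kernels $\Sigma^l-1$ and $\Theta^l-1$ are nonnegative and strictly positive definite on $\mathcal X$.

### 3.2 Two Max-Margin Classifiers

The **NTK support vector machine** $f_{\rm SVM}$ is the function of least norm in the reproducing kernel Hilbert space (RKHS) of $K_{\rm NT}$ with $y_if(x_i)\ge1$ for all $i$.

For the second classifier, let $\mathcal H$ be the RKHS of $\Theta$, and set
$$
\mathcal B=\Big\{x\mapsto\int\sigma(h(x))\,d\rho(h)\Big\},\qquad
\gamma^*=\max_{f\in\mathcal B}\ \min_iy_if(x_i),
$$
where $\rho$ ranges over signed measures of total variation at most one on the unit ball of $\mathcal H$. Appendix A shows that the maximum is attained and positive. The set of **global max-margin classifiers** is
$$
\mathcal M=\{f/\gamma^*:\ f\in\mathcal B,\ \min_iy_if(x_i)=\gamma^*\}.
$$
For $L=1$, $\mathcal H$ consists of the affine functions, and $\mathcal B$ is the variation-norm ball of Bach (2017) and Chizat & Bach (2020). At every depth, the features $h$ are chosen according to the labels.

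## 4 Main Results

### 4.1 The Classifier Selected by Overtraining

**Theorem 1.** Let Assumption 1 hold, as it always does when $L\ge2$. Fix a finite set $Z\subset\mathcal X$ and $\varepsilon>0$. There are $0<s_0<s_1$ with the following property. For each fixed $s>0$, with probability tending to one as $m\to\infty$, every solution classifies the sample correctly at time $t=\exp(s\sqrt m)$, and:

1. if $s\le s_0$, then $\max_Z|\hat f_t-f_{\rm SVM}|\le\varepsilon$;
2. if $s\ge s_1$, then $\max_Z|\hat f_t-f|\le\varepsilon$ for some $f\in\mathcal M$.

Part 1 is the expected kernel behavior and is included for comparison. Part 2 is the main result.

For one hidden layer we can also send time to infinity first. In that case the function $\sqrt{2m}\,f_t/|\theta_t|^2$ lies in $\mathcal B$, so its margin never exceeds $\gamma^*$.

**Theorem 2.** Let $L=1$ and let Assumption 1 hold. Initialize the network of width $m$ with the first $m$ terms of an i.i.d. sequence of Gaussian neurons. Almost surely there is $m_0$ such that, for all $m\ge m_0$, every solution satisfies
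$$
\lim_{t\to\infty}\frac{\sqrt{2m}\,\min_iy_if_t(x_i)}{|\theta_t|^2}=\gamma^*,
\qquad
\lim_{t\to\infty}\ \inf_{f\in\mathcal M}\ \sup_{\mathcal X}|\hat f_t-f|=0.
$$

### 4.2 Generalization After the Divergence

Now let the sample be i.i.d. Let $\mathrm{Err}_m(s)$ be the probability that $yf_t(x)\le0$ for a fresh example at time $t=\exp(s\sqrt m)$. The probability also covers the sample and the initialization, for any measurable choice of solution.

**Corollary 1.** Suppose that Assumption 1 holds almost surely, and that some $f\in\mathcal B$ satisfies $yf(x)\ge\gamma_0>0$ almost surely. Then
$$
\limsup_{s\to\infty}\ \limsup_{m\to\infty}\ \mathrm{Err}_m(s)\le\frac{8R}{\gamma_0\sqrt n}.
$$

The NTK has no such guarantee, as the following **hidden parity task** shows. A string of length $k$ is drawn uniformly over an alphabet of size $4k$. At each position, half of the letters carry the hidden sign $+1$ and half carry $-1$. The label is the product of the $k$ hidden signs. The input is the one-hot encoding of the string divided by $\sqrt{2k}$, followed by independent noise $\xi$ that is uniform on the ball of radius $1/2$ in $\mathbb R^{n+1}$.

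**Theorem 3.** Fix $L\ge1$ and $\varepsilon\in(0,1/4)$. Let $n=\lceil C_Lk^5/\varepsilon^2\rceil$, where $C_L=2^{L-1}(48R)^2$. For all sufficiently large $k$, the hidden parity task satisfies
$$
\liminf_{s\to0}\ \liminf_{m\to\infty}\ \mathrm{Err}_m(s)\ge\tfrac12-\varepsilon,
\qquad
\limsup_{s\to\infty}\ \limsup_{m\to\infty}\ \mathrm{Err}_m(s)\le\varepsilon .
$$
Moreover, let $K(x,x')$ be any function of $(x\cdot x',|x|,|x'|)$. Any predictor $f=\sum_ic_iK(\cdot,x_i)$ built from at most $\frac\varepsilon4\,2^{\varepsilon\sqrt k}$ examples of this task has $\mathbb P(yf(x)\le0)\ge\frac12-\varepsilon$.

By Theorem 1, the training error is zero in both limits. Theorem 3 is therefore a proof of grokking for ReLU networks without weight decay.

## 5 Proof Sketch

Because $M\gg m$, the lower layers remain linearized while the last hidden layer moves by order one. Each neuron of that layer then behaves like a neuron $(a,w)$ of a two-layer network whose inputs $\psi_i$ have Gram matrix proportional to $\Theta$. After a change of time, it follows the gradient ascent of
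$$
a\,g_q(w),\qquad g_q(w)=\sum_iq_iy_i\sigma(w\cdot\psi_i),\qquad q_i=u_i\Big/\sum_ku_k .
$$

In the limit $m\to\infty$, the normalized margin increases to some $\gamma_\infty$, and the root mean square neuron norm grows at exponential rate $\gamma_\infty$. Only finitely many $q$ can belong to a stationary state, and this forces $q$ to converge, in measure, to one vector $q^*$. By weak duality, $\Gamma=\max_{|w|=1}|g_{q^*}(w)|$ is at least the optimal margin. It therefore suffices to find an open set of initial neurons that grow at a rate close to $\Gamma$.

Say that $g_{q^*}(w^*)=\Gamma$. We take a neuron that is active only on the positive support vectors on which $w^*$ is active. Since all inner products are positive, its preactivations can only increase, whatever $q$ does early on. By linear independence, we can choose its initial preactivations so that all negative examples arrive just below their kinks at one prescribed late time. From then on the neuron ascends a nearly constant *concave* function, and such an ascent is nonexpansive. It therefore shadows a ray parallel to $w^*$ and grows at a rate close to $\Gamma$.

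## 6 Discussion

**Conclusion.** The divergence of the empirical NTK reflects a change in what the network learns. On the scale $\log t\asymp\sqrt m$, training moves from the max-margin problem of a fixed kernel to one in which the features are also optimized, and it solves the second problem globally. The NTK of the lower layers remains relevant, since it determines the cost of a feature.

**Limitation and future work.** The proofs use compactness and give no explicit bound on the width. Theorem 3 thus concerns sample size and makes no claim about computational efficiency. For $L=1$, samples with $n>d+1$ are not covered. For $L\ge2$, we do not treat equal widths or the limit $t\to\infty$ at fixed widths, where the lower layers also leave the linear regime. Residual networks and discrete gradient steps are also outside our results.

## Appendix A. Further Notations

**Features.** Enlarge $Z$ so that it contains the training inputs. If $L=1$, let $p=d+1$ and $\psi(x)=(x,1)/R$, and let $w_j\in\mathbb R^p$ collect the weights and bias of neuron $j$. If $L\ge2$, let $p=|Z|$ and use Proposition 1 to choose a basis $(\psi(x))_{x\in Z}$ of $\mathbb R^p$ with $R^2\psi(x)\cdot\psi(x')=\Theta(x,x')$. Then define $w_j$ by
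$$
h^L_j(x)=R\,w_j\cdot\psi(x),\qquad x\in Z.
$$
This identity also holds for $L=1$. In both cases $|\psi|\le1$, the vectors $\psi_i=\psi(x_i)$ are linearly independent, and $\kappa:=\min_{i,k}\psi_i\cdot\psi_k>0$.

Let $\mu_0$ be the law of $(a,w)$, where $a\sim\mathcal N(0,1)$ is independent of the centered Gaussian vector $w$. For $L=1$, $w$ is standard. For $L\ge2$, the vector $(R\,w\cdot\psi(x))_{x\in Z}$ has covariance $\Sigma^L$. In both cases $\mu_0$ has a positive density.

**Observables.** For a random neuron $\omega=(a,w)$, put
$$
P(x)=\mathbb E[a\sigma(w\cdot\psi(x))],\quad P_i=y_iP(x_i),\quad F=\min_iP_i,\quad N=\mathbb E|\omega|^2,\quad\gamma=2F/N .
$$
For a network, $\omega$ is chosen uniformly among the $m$ neurons $(a_j,w_j)$. Then $f=\beta P$ on $Z$, with $\beta=R\sqrt{2m}$.

Following Chizat & Bach (2020), let $\nu$ be the law of $\omega/|\omega|$ reweighted by $|\omega|^2/N$. It is a probability measure on the unit sphere, and $2P/N=p_\nu$, where
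$$
p_\nu(x)=2\int a\sigma(w\cdot\psi(x))\,d\nu .
$$

The map $w\mapsto R\,w\cdot\psi$ identifies $\mathbb R^p$ isometrically with a subspace of $\mathcal H$ containing $\Theta(x,\cdot)$ for every $x\in Z$. Since $2|a||w|\le1$ on the sphere, $Rp_\nu$ extends to an element of $\mathcal B$. Conversely, projecting features onto this subspace preserves their values on $Z$ and does not increase their norms. Hence
$$
\bar\gamma:=\max_\nu\min_iy_ip_\nu(x_i)=\gamma^*/R .
$$
The maximum exists by weak compactness, and it is positive by linear independence. Compactness also gives the following fact.

**(A1)** For every $\varepsilon>0$ there is $\eta>0$ such that, whenever $\gamma\ge\bar\gamma-\eta$, the function $P/F$ is within $\varepsilon$ of an element of $\mathcal M$ on $Z$ (on $\mathcal X$ if $L=1$).

**Trajectories.** A *control* is a measurable map $q:[0,\infty)\to\Delta$. A *$q$-trajectory* is a locally absolutely continuous solution of $\omega'\in V_{q(\tau)}(\omega)$, where
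$$
V_q(a,w)=\Big\{\Big(g_q(w),\ a\sum_iq_iy_i\chi_i\psi_i\Big):\ \chi_i\in\partial\sigma(w\cdot\psi_i)\Big\},
\qquad g_q(w)=\sum_iq_iy_i\sigma(w\cdot\psi_i).
$$
Along a trajectory, $|\omega'|\le|\omega|$ and $(a^2)'=(|w|^2)'=2ag_q(w)$. Write $\bar P=\sum_iq_iP_i$. For a random trajectory with $N(0)<\infty$, the chain rule gives, almost everywhere,
$$
N'=2\,\mathbb E[\omega\cdot\omega']=4\bar P,\qquad
\sum_iq_iP_i'=\mathbb E|\omega'|^2=\frac{4\bar P^2}N+\mathbb E\Big|\omega'-\frac{2\bar P}N\omega\Big|^2 .\tag{A2}
$$

**Change of time.** For a network, let $U=\sum_iu_i$, $q=u/U$ and $d\tau/dt=\beta U/m$, with $\tau(0)=0$. Primes denote derivatives in $\tau$. We have
$$
(1+e^{\beta F})^{-1}\le U\le ne^{-\beta F},\qquad
0\le\bar P-F\le\frac{2\mathcal L(0)+2n}\beta .\tag{A3}
$$
Only the last inequality needs proof. Since $\ell(z)\ge-z$ and the loss decreases, $\beta F\ge-\mathcal L(0)$. If $z_i:=\beta(P_i-F)\ge2\mathcal L(0)$, then
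$$
q_i\le\frac{1+e^{\beta F}}{1+e^{\beta P_i}}\le2e^{-z_i/2},
$$
so $q_iz_i\le2$. The remaining indices contribute at most $2\mathcal L(0)$ to $\sum_iq_iz_i$.

**Definition 1.** A *limit flow* consists of a control $q$ and a random $q$-trajectory with $\omega(0)\sim\mu_0$, such that $\bar P=F$ almost everywhere.

A sequence of controls $q^k$ and random paths $\omega^k$, defined on intervals exhausting $[0,\infty)$, is *approximating* if the following hold for every $T$:

- the law of $\omega^k(0)$ tends to $\mu_0$ in the Wasserstein distance $W_2$;
- $(\omega^k)'\in V_{q^k}(\omega^k)+e^k$, with $\mathbb E\int_0^T|e^k|^2\to0$;
- $\int_0^T(\bar P^k-F^k)\to0$.

## Appendix B. Proofs of Theorems 1 and 2

We use three statements, which are proved in Appendices C and D.

**Proposition 2.** There are events of probability tending to one such that any sequence of solutions initialized in these events is approximating as $m\to\infty$. In the setting of Theorem 2, almost surely every sequence of solutions is approximating, with $e^k=0$.

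**Lemma 1.** Every approximating sequence has a subsequence along which $N$ and $P(x)$, $x\in Z$, converge locally uniformly to those of a limit flow.

**Proposition 3.** In every limit flow, $F$ increases strictly from $0$ to $\infty$. Moreover, $\gamma(\tau)\to\bar\gamma$ as $\tau\to\infty$, uniformly over limit flows.

**Proof of Theorem 1.** Take any sequence of solutions as in Proposition 2, and a subsequence as in Lemma 1. Since $t(\tau)=(m/\beta)\int_0^\tau U^{-1}$, (A3) gives $\beta^{-1}\log t(\tau)\to F(\tau)$ for each $\tau>0$. The time $t=\exp(s\sqrt m)$ therefore corresponds in the limit to the unique $\tau_s>0$ with
$$
F(\tau_s)=s/(R\sqrt2).
$$
Hence the sample is eventually classified correctly, and $\hat f_t$ tends on $Z$ to $P/F$ evaluated at $\tau_s$. Since the sequence was arbitrary, it suffices to prove both assertions for limit flows, uniformly and with $\varepsilon/2$ in place of $\varepsilon$.

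*Part 2.* Since $F\le N/2\le N(0)e^{2\tau}/2$, we have $\tau_s\to\infty$ uniformly as $s\to\infty$. Apply Proposition 3 and (A1).

*Part 1.* We have $|\omega(\tau)-\omega(0)|\le(e^\tau-1)|\omega(0)|$, and almost surely no initial preactivation on $Z$ vanishes. The chain rule and dominated convergence give, uniformly over limit flows as $\tau\to0$,
$$
P(x)'=\sum_iq_iy_iK_0(x,x_i)+o(1),\qquad K_0=K_{\rm NT}/(2R^2).
$$
Let $H=(y_iy_kK_0(x_i,x_k))_{i,k}$, which is positive definite, and let $\bar q=\tau^{-1}\int_0^\tau q$. Since $P=0$ at time zero,
$$
F/\tau=\min_i(H\bar q)_i+o(1).
$$
The control is supported on indices with $P_i=F$, and $P_i'=F'$ almost everywhere on $\{P_i=F\}$. Thus $F'=\sum_iq_iP_i'=q^\top Hq+o(1)$. Jensen's inequality gives $F/\tau\ge\bar q^\top H\bar q-o(1)$. In particular, $\tau_s\to0$ uniformly as $s\to0$.

Every limit point $q^0$ of $\bar q$ therefore satisfies $\min_i(Hq^0)_i\ge(q^0)^\top Hq^0$. This characterizes the unique minimizer of $q^\top Hq$ on $\Delta$, which is the dual problem of the support vector machine. Hence $P/F\to f_{\rm SVM}$ on $Z$. ∎

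**Proof of Theorem 2.** The neurons are exact $q$-trajectories, so $N\le N(0)e^{2\tau}$. By (A3), $\tau\to\infty$ as $t\to\infty$.

We use the smoothed margin of Lyu & Li (2020). Put $\tilde F=\ell^{-1}(\mathcal L)/\beta$ and $\tilde\gamma=2\tilde F/N$. When $\mathcal L\le1$,
$$
F-\beta^{-1}\log(2n)\le\tilde F\le F\le\bar P .\tag{B1}
$$
Fix $\eta\in(0,\bar\gamma)$. By Propositions 2 and 3 and Lemma 1, there is $\tau_0$ such that, for all large $m$, every solution has $\mathcal L\le1$ and $\tilde\gamma\ge\bar\gamma-\eta$ at time $\tau_0$.

Since $-\ell'=1-e^{-\ell}$, subadditivity gives $U\ge1-e^{-\mathcal L}$. Hence
$$
\tilde F'=\frac U{1-e^{-\mathcal L}}\sum_iq_iP_i'\ge\mathbb E|\omega'|^2 .
$$
By (A2) and (B1), as long as $\tilde F>0$,
$$
\tilde\gamma'\ge\frac2N\,\mathbb E\Big|\omega'-\frac{2\bar P}N\omega\Big|^2,\qquad N'\ge2\tilde\gamma N .
$$
Thus, at fixed $m$, $\tilde\gamma$ increases to some $\gamma_\infty\in[\bar\gamma-\eta,\bar\gamma]$, and $N\to\infty$. By (A3) and (B1), both $\gamma$ and $2\bar P/N$ also tend to $\gamma_\infty$.

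Choose times tending to infinity at which $\tilde\gamma'\to0$ and $(\nu,q)$ converges. At these times $N^{-1}\mathbb E|\omega'-\gamma_\infty\omega|^2\to0$. By (C2) below, the limit is a stationary pair with margin $\gamma_\infty$. By Lemma 2, such margins form a finite set that does not depend on $m$. Choose $\eta$ so small that $[\bar\gamma-\eta,\bar\gamma)$ contains none of them. Then $\gamma_\infty=\bar\gamma$.

The ratio in the theorem equals $R\gamma$, which proves the first assertion. The second follows from (A1). ∎

## Appendix C. Global Optimality of Limit Flows

### C.1 Compactness

**Proof of Lemma 1.** Put $E^k(\tau)=\int_0^\tau e^k$. Gronwall's inequality gives
$$
\sup_{[0,T]}|\omega^k|\le e^T\Big(|\omega^k(0)|+\int_0^T|e^k|\Big),
$$
so the squares of these suprema are uniformly integrable. The same suprema bound the Lipschitz constants of $\omega^k-E^k$, and $\sup_{[0,T]}|E^k|\to0$ in $L^2$. Hence the laws of $(\omega^k,E^k)$ are tight.

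Pass to a subsequence and use Skorokhod's representation. We may assume that $(\omega^k,E^k)\to(\omega,0)$ locally uniformly, almost surely, and that $q^k\to q$ weakly-$*$ in $L^\infty$. Uniform integrability gives the convergence of $N$ and $P$. It follows that $\int_0^T(\bar P-F)=0$ in the limit.

Fix a sample path, and let $\chi_i^k$ be its gates. Along a further subsequence, $q_i^k\chi_i^k$ converges weakly-$*$ to some $b_i$ with $0\le b_i\le q_i$. By uniform convergence, $b_i=q_i$ almost everywhere on $\{w\cdot\psi_i>0\}$, and $b_i=0$ almost everywhere on $\{w\cdot\psi_i<0\}$. Passing to the limit in the integrated equation shows that $\omega$ is a $q$-trajectory. ∎

### C.2 Stationary Pairs and Convergence of the Control

In a limit flow, $\bar P=F$ and $F'=\sum_iq_iP_i'$ almost everywhere. Thus (A2) becomes
$$
F'=\mathbb E|\omega'|^2,\qquad N'=2\gamma N,\qquad\gamma'=\frac2N\,\mathbb E|\omega'-\gamma\omega|^2 .\tag{C1}
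$$
We have $F(0)=0$ and $F'\ge\min_{q\in\Delta}\mathbb E\,g_q(w)^2$. The right side is continuous in $\tau$. It is positive at $\tau=0$, because no $g_q$ vanishes identically and $\mu_0$ has full support. Hence $\gamma>0$ for $\tau>0$, and $\gamma$ increases to some $\gamma_\infty\in(0,\bar\gamma]$. It follows that $F=\gamma N/2$ increases strictly to infinity.

Call $(\nu,q)$ *stationary with margin $\gamma$* if $\gamma=\min_iy_ip_\nu(x_i)>0$ and $\gamma\omega\in V_q(\omega)$ for $\nu$-almost every $\omega$. Define
$$
\Psi_c(\nu,q)=\int\operatorname{dist}\big(c\omega,V_q(\omega)\big)^2\,d\nu .
$$
The map $V$ is locally bounded and has a closed graph, so $\Psi_c$ is lower semicontinuous in $(\nu,q)$. By homogeneity, along any random trajectory,
$$
\Psi_c(\nu_\tau,q(\tau))\le N^{-1}\,\mathbb E|\omega'-c\omega|^2\quad\text{for almost every }\tau.\tag{C2}
$$

**Lemma 2.** Each $\nu$ belongs to at most one stationary pair. Over all stationary pairs, $(q,\gamma)$ takes finitely many values.

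*Proof.* Stationarity says that, $\nu$-almost everywhere,
$$
\gamma a=g_q(w),\qquad\gamma w=a\sum_iq_iy_i\chi_i\psi_i .
$$
Hence $\gamma a^2=ag_q(w)=\gamma|w|^2$, so $a^2=|w|^2=1/2$. Integrating gives $\sum_iq_iy_ip_\nu(x_i)=\gamma$, so $y_ip_\nu(x_i)=\gamma$ on the support of $q$.

For every $i$, the set $\{w\cdot\psi_i>0\}$ has positive measure, since $p_\nu(x_i)\ne0$. On this set, $q_iy_i$ is the coefficient of $\psi_i$ in $\gamma w/a$. Thus $\nu$ determines $q$.

Define the *type* of $\omega$ as $\pi=(S,S_0)$, where $S=\{i:w\cdot\psi_i>0\}$ and $S_0=\{i:w\cdot\psi_i=0\}$. For $v\in\mathbb R^n$, let $B_\pi v$ be the projection of $\sum_{i\in S}v_iy_i\psi_i$ onto $\{\psi_i:i\in S_0\}^\perp$. With $v=q/\gamma$, projecting the stationarity equation gives $w=aB_\pi v$, so $|B_\pi v|=1$. Since $y_i\sigma(w\cdot\psi_i)=(B_\pi^\top w)_i$, we obtain
$$
y_ip_\nu(x_i)=(Av)_i,\qquad A=\sum_\pi\nu(\pi)B_\pi^\top B_\pi .
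$$

Let $(\hat\nu,\hat q)$ be another stationary pair, with margin $\hat\gamma$. Suppose that $\hat q$ has the same support as $q$ and that $\hat\nu$ charges the same types as $\nu$. With $\hat v=\hat q/\hat\gamma$,
$$
v^\top Av=\hat v^\top A\hat v=1,\qquad\hat v^\top Av=\gamma/\hat\gamma .
$$
Cauchy–Schwarz gives $\gamma\le\hat\gamma$, and symmetry gives equality. Therefore $B_\pi(v-\hat v)=0$ for each charged type $\pi=(S,S_0)$. By linear independence, $v_i=\hat v_i$ for $i\in S$. These sets $S$ cover all indices, so $q=\hat q$. There are only finitely many supports and sets of types. ∎

**Lemma 3.** For every limit flow there is $q^*\in\Delta$ such that $\{\tau:|q(\tau)-q^*|_1>\eta\}$ has finite Lebesgue measure for every $\eta>0$.

*Proof.* Write $\Psi=\Psi_{\gamma_\infty}$. By (C1) and (C2), almost everywhere,
$$
\Psi(\nu_\tau,q(\tau))\le\gamma'(\tau)/2+(\gamma_\infty-\gamma(\tau))^2,\qquad\text{and}\qquad\int_0^\infty\gamma'<\infty .\tag{C3}
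$$
Since $|\omega'|\le|\omega|$, the integral of any $C^1$ function against $\nu_\tau$ is Lipschitz in $\tau$. Thus $\tau\mapsto\nu_\tau$ is uniformly continuous in the weak topology. Its set $\Omega$ of limit points is compact and connected, and every $\nu\in\Omega$ has margin $\gamma_\infty$.

Suppose $\nu_{\tau_k}\to\nu$ with $\tau_k\to\infty$. Since $\gamma'$ is integrable, we can move each $\tau_k$ by $o(1)$ so that (C3) holds there and $\gamma'(\tau_k)\to0$. Any limit point $q$ of $q(\tau_k)$ then satisfies $\Psi(\nu,q)=0$.

The closed sets $\{\nu\in\Omega:\Psi(\nu,q)=0\}$ therefore cover $\Omega$. By Lemma 2, they are disjoint and only finitely many are nonempty. By connectedness, one of them equals $\Omega$. Let $q^*$ be its index.

Fix $\eta>0$. There is $c>0$ such that $\gamma'(\tau)\ge c$ for almost every large $\tau$ with $|q(\tau)-q^*|_1>\eta$. Otherwise (C3) and compactness would give a stationary pair $(\nu,q)$ with $\nu\in\Omega$ and $q\ne q^*$. Integrability of $\gamma'$ finishes the proof. ∎

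### C.3 Neurons That Grow at the Optimal Rate

**Lemma 4.** Let a control $q$ and a vector $q^*$ satisfy the conclusion of Lemma 3, and let $\Gamma=\max_{|w|=1}|g_{q^*}(w)|$. For every $\lambda\in(0,\Gamma)$ there is a nonempty open set $O\subset\mathbb R^{1+p}$ such that every $q$-trajectory starting in $O$ satisfies
$$
\liminf_{\tau\to\infty}e^{-\lambda\tau}|\omega(\tau)|>0 .
$$

*Proof.* **Step 1: the optimal direction.** Flipping the signs of $a$ and of all labels if necessary, we may assume $g_{q^*}(w^*)=\Gamma$ for a unit vector $w^*$. Let $I=\{i:y_i=1,\ q_i^*>0\}$ and $J=\{k:y_k=-1\}$.

Take any $S\subset I$ that contains every $i\in I$ with $w^*\cdot\psi_i>0$ and no $i$ with $w^*\cdot\psi_i<0$. The concave function
$$
w\mapsto\sum_{i\in S}q_i^*\,w\cdot\psi_i-\sum_{k\in J}q_k^*\sigma(w\cdot\psi_k)-\Gamma|w|
$$
is nonpositive and vanishes at $w^*$. Its optimality condition is
$$
\Gamma w^*=\sum_{i\in S}q_i^*\psi_i-\sum_{k\in J}q_k^*\chi_k^*\psi_k,\qquad\chi_k^*\in\partial\sigma(w^*\cdot\psi_k).\tag{C4}
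$$
By linear independence, (C4) holds for only one $S$. Hence $w^*\cdot\psi_i\ne0$ for every $i\in I$. Also $S\ne\emptyset$, since $\Gamma>0$.

Below we choose a small $\delta\in(0,1)$ and then a large $T$. The constants $C_0,C_1,C_2$ depend on neither.

**Step 2: reaching time $T$ without meeting a kink.** Write $h_i=w\cdot\psi_i$. On the region where $h_i>0$ for $i\in S$ and $h_i<0$ for $i\notin S$, trajectories solve the linear system
$$
a'=\sum_{i\in S}q_i(\tau)h_i,\qquad w'=a\sum_{i\in S}q_i(\tau)\psi_i .\tag{C5}
$$
Consider (C5) on the whole space. The variables $a$ and $(h_i)_{i\in S}$ form a closed subsystem. Start all of them at $1$. They remain positive, and every $h_k$, $1\le k\le n$, is nondecreasing because $\psi_i\cdot\psi_k>0$.

Let $Q(\tau)=\int_0^\tau a\sum_{i\in S}q_i$. For $i\in S$ we have $1+\kappa Q\le h_i\le1+Q$. Integrating $(a^2)'=2a\sum_{i\in S}q_ih_i$ gives $\kappa(1+Q)^2\le a^2\le(1+Q)^2$. Rescale the solution so that $a(T)=1$. Then
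$$
\kappa\le h_i(T)\le\kappa^{-1/2},\qquad i\in S .
$$

Define $z$ in the span of the $\psi_i$ by
$$
z\cdot\psi_i=h_i(T)\ \ (i\in S),\qquad z\cdot\psi_k=0\ \ (k\in J),\qquad z\cdot\psi_i=-1\ \ (i\notin S\cup J).
$$
Then $|z|\le C_0$. Choose $\tilde z$ within $\delta/4$ of $z$, with the same preactivations outside $J$ and with strictly negative ones on $J$.

The solution of (C5) with value $(1,\tilde z)$ at time $T$ has the same $a$ and $(h_i)_{i\in S}$ as before. Its other preactivations are nondecreasing and negative at $T$, so they are negative on all of $[0,T]$.

These strict signs persist for all terminal values in a small open ball around $(1,\tilde z)$. Let $O$ be the set of corresponding initial values, which is open because (C5) is linear. These solutions never meet a kink on $[0,T]$, so every $q$-trajectory from $O$ coincides with one of them on that interval. Shrinking the ball, we obtain
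$$
\tfrac12\le a(T)\le2,\qquad|w(T)-z|\le\delta/2 .
$$

**Step 3: shadowing a ray.** For $\tau\ge T$, put
$$
r=\Gamma\int_T^\tau a,\qquad D=w-z-rw^* .
$$
Consider the maximal interval starting at $T$ on which $a>0$ and $|D|<\delta(1+r)$. On it, $r$ is increasing. We show that this interval is unbounded.

First we estimate $a$. Since $a^2-|w|^2$ is conserved,
$$
\big|a^2-a(T)^2-r^2-2r\,z\cdot w^*\big|\le C_1\delta(1+r)^2 .
$$
By (C4), $\Gamma\,z\cdot w^*=\sum_{i\in S}q_i^*\,z\cdot\psi_i\ge0$. Require $2C_1\delta\le\min\{1/8,\ 1-\lambda^2/\Gamma^2\}$. Then
$$
a^2\ge\tfrac18+(\lambda/\Gamma)^2r^2,\qquad a\le C_2(1+r).\tag{C6}
$$

Next we estimate $D$. Require also $\delta<\kappa$ and $\delta<\min_{i\in I}|w^*\cdot\psi_i|$. Then $w\cdot\psi_i$ is positive on $S$ and negative on $I\setminus S$. Subtracting $a$ times (C4) from the equation for $w$ gives
$$
D'=-a\sum_{k\in J}q_k^*(\chi_k-\chi_k^*)\psi_k+a\,e,\qquad|e|\le|q-q^*|_1 .
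$$
For $k\in J$ we have $D\cdot\psi_k=w\cdot\psi_k-r\,w^*\cdot\psi_k$, because $z\cdot\psi_k=0$. Moreover, $\chi_k\in\partial\sigma(w\cdot\psi_k)$ and $\chi_k^*\in\partial\sigma(r\,w^*\cdot\psi_k)$. Monotonicity of $\partial\sigma$ gives $(\chi_k-\chi_k^*)\,D\cdot\psi_k\ge0$. Therefore
$$
|D(\tau)|\le\delta/2+\int_T^\tau a\,|q-q^*|_1 .
$$

Put $\eta=\delta\Gamma/8$. Choose $T$ so large that $\{\tau\ge T:|q-q^*|_1>\eta\}$ has measure at most $\delta/(16C_2)$. Using $|q-q^*|_1\le2$ and (C6) on that set, we get
$$
|D|\le\frac\delta2+\frac{\delta r}8+\frac{\delta(1+r)}8\le\frac34\,\delta(1+r).
$$
Together with $a^2\ge1/8$, this shows that the interval cannot end at a finite time.

Finally, (C6) gives $r'=\Gamma a\ge\max\{\Gamma/\sqrt8,\ \lambda r\}$ and $a\ge\lambda r/\Gamma$. The lemma follows. ∎

**Proof of Proposition 3.** The assertion about $F$ was proved after (C1). Take $q^*$ from Lemma 3. For every probability measure $\nu$ on the sphere,
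$$
\min_iy_ip_\nu(x_i)\le2\int a\,g_{q^*}(w)\,d\nu\le\Gamma ,
$$
so $\bar\gamma\le\Gamma$. Let $0<\lambda<\Gamma$. The set $O$ of Lemma 4 has positive $\mu_0$-measure, so Fatou's lemma gives $\liminf e^{-2\lambda\tau}N(\tau)>0$. By (C1), $N(\tau)\le N(0)e^{2\gamma_\infty\tau}$. Hence $\gamma_\infty\ge\lambda$. Letting $\lambda\uparrow\Gamma$ gives $\gamma_\infty=\bar\gamma$.

Suppose the convergence were not uniform. By monotonicity, there would be $\eta>0$ and limit flows with $\gamma^k\le\bar\gamma-\eta$ on $[0,k]$. They form an approximating sequence. Lemma 1 would then give a limit flow with $\gamma\le\bar\gamma-\eta$ at all times, a contradiction. ∎

## Appendix D. The Lower Layers

**Proof of Proposition 1.** For distinct $x$, the functions $v\mapsto\sigma(v\cdot(x,1))$ have kinks on distinct hyperplanes, so they are linearly independent. Hence $\Sigma^2-1$ is strictly positive definite. The positive parts of the coordinates of a nondegenerate Gaussian vector are linearly independent, which gives the same for $\Sigma^l-1$ by induction. By the Schur product theorem, $\Theta^l-\Sigma^l$ is positive semidefinite. Nonnegativity follows by induction from $\Theta^1\ge0$ on $\mathcal X$. ∎

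**Proof of Proposition 2.** Given the lower layers, the initial neurons $(a_j,w_j)$ are i.i.d. centered Gaussians. Their law is $\mu_0$ for $L=1$. For $L\ge2$ it tends to $\mu_0$, by Lemma 5(a) below. The law of large numbers gives $W_2$-convergence of their empirical measure, in probability in general and almost surely in the setting of Theorem 2.

It follows that $P_i(0)\to0$, and so $\mathcal L(0)/\beta\le n/\beta+\sum_i|P_i(0)|\to0$. By (A3), $\bar P-F\to0$ uniformly. For $L=1$ the neurons are exact $q$-trajectories, and the proof is complete.

Let $L\ge2$. Let $\phi$ collect all parameters except $a$, and let $\mathbf J(x)$ be a backpropagation Jacobian of $h^L(x)\in\mathbb R^m$ with respect to $\phi$. A subscript $0$ denotes initialization. While $|\phi-\phi_0|\le\varrho:=(mM)^{1/4}$, Lemma 5(b,c) gives
$$
\phi'=\frac1R\sum_iq_iy_i\,\mathbf J_0(x_i)^\top(a\odot\chi_i)+o(|a|),
$$
$$
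h^L(x)'=\frac1R\sum_iq_iy_i\,\Theta(x,x_i)(a\odot\chi_i)+o(|a|),\qquad x\in Z.
$$
Here $\chi_i$ is the vector of last-layer gates on $x_i$, averaged over the convex combination that defines the gradient. Also $a_j'=g_q(w_j)$ exactly. Thus $\omega'\in V_q(\omega)+e$ with $\mathbb E|e|^2=o(N)$.

For large $m$ it follows that $N\le N(0)e^{4\tau}$ and $|\phi'|\le C\sqrt{mN}$. Hence $|\phi-\phi_0|\le C_T\sqrt m<\varrho$ for $\tau\le T$, so these estimates hold on the whole interval. Since $N$ is bounded there, (A3) shows that $\tau$ reaches $T$ at a finite time $t$. ∎

**Lemma 5.** Let $L\ge2$. On events of probability tending to one, the following hold for all $x,x'\in Z$:

- (a) $\alpha_0^{L-1}(x)\cdot\alpha_0^{L-1}(x')+1\to\Sigma^L(x,x')$;
- (b) $\|\mathbf J_0(x)\mathbf J_0(x')^\top-\Theta(x,x')I_m\|\to0$;
- (c) $\|\mathbf J(x)-\mathbf J_0(x)\|\to0$, uniformly over $|\phi-\phi_0|\le\varrho$ and over all choices of gates.

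*Proof.* We use two standard limits at initialization (Yang, 2020; see also Arora et al., 2019). As $M\to\infty$, in probability, $\alpha_0^{l-1}(x)\cdot\alpha_0^{l-1}(x')+1\to\Sigma^l(x,x')$ for $l\le L$, and the empirical NTK of one fixed coordinate of $h^L$ tends to $\Theta(x,x')$. The first limit gives (a). We may also assume $\|W_0^l\|\le3\sqrt M$ for $2\le l\le L$.

Let $\Lambda^l(x)$ be the diagonal matrix of gates in layer $l$. Put $B^L=I_m$ and $B^l=B^{l+1}\sqrt{2/M}\,W^{l+1}\Lambda^l$. Then
$$
\mathbf J(x)[\dot\phi]=\sum_{l\le L}B^l(x)\big(\dot W^l\alpha^{l-1}(x)+\dot b^l\big).\tag{D1}
$$

(b) By (D1),
$$
\mathbf J_0(x)\mathbf J_0(x')^\top=cI_m+M^{-1}W_0^LA(W_0^L)^\top ,
$$
where the scalar $c$ and the $M\times M$ matrix $A$ are independent of $W_0^L$, and $\|A\|=O(1)$ with probability tending to one. The Hanson–Wright inequality, applied to pairs of points in a net of the unit sphere of $\mathbb R^m$, gives with probability tending to one
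$$
\big\|M^{-1}W_0^LA(W_0^L)^\top-M^{-1}(\operatorname{tr}A)I_m\big\|=O\big(\sqrt{m/M}\big).
$$
So $\mathbf J_0(x)\mathbf J_0(x')^\top$ is within $o(1)$ of a multiple of $I_m$. Its first diagonal entry tends to $\Theta(x,x')$, which identifies the multiple.

(c) We count changed gates, as in Allen-Zhu et al. (2019). Induction on $l<L$ gives $|h^l-h_0^l|=O(\varrho)=o(\sqrt M)$ and $|\alpha^l-\alpha_0^l|=o(1)$.

Put $\eta=(\varrho/\sqrt M)^{1/2}\to0$. Each coordinate of $h_0^l$ is conditionally Gaussian with variance at least one. So, with probability tending to one, only $o(M)$ coordinates lie in $[-\eta,\eta]$. At most $O(\varrho^2/\eta^2)=o(M)$ coordinates move by $\eta$ or more. Hence $\Lambda^l-\Lambda_0^l$ has at most $k$ nonzero entries, for a deterministic $k=o(M)$.

The matrix $G^l=B_0^{l+1}\sqrt{2/M}\,W_0^{l+1}$ has the form $W_0^LC/\sqrt M$, where $C$ is independent of $W_0^L$ and has bounded norm. Any fixed $k$ columns of $G^l$ form a matrix of norm at most
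$$
\|C\|\big(\sqrt m+\sqrt k+v\big)/\sqrt M,
$$
except with conditional probability $e^{-v^2/2}$. There are $e^{o(M)}$ choices of columns. A union bound with a suitable $v=o(\sqrt M)$ therefore gives $\|G^l(\Lambda^l-\Lambda_0^l)\|=o(1)$ uniformly. Finally,
$$
B^l-B_0^l=\big(B^{l+1}\sqrt{2/M}\,W^{l+1}-G^l\big)\Lambda^l+G^l(\Lambda^l-\Lambda_0^l).
$$
Downward induction gives $\|B^l-B_0^l\|=o(1)$, and (D1) gives (c). ∎

## Appendix E. Generalization

**Proof of Corollary 1.** By the contraction inequality, the Rademacher complexity of $\mathcal B$ is at most $2R/\sqrt n$. Consider the ramp loss that equals $1$ below $\gamma_0/2$ and $0$ above $\gamma_0$. It is $(2/\gamma_0)$-Lipschitz.

Draw an independent test sample of size $n$. By symmetrization and contraction, the expected supremum over $\mathcal B$ of the mean test ramp loss minus the mean training ramp loss is at most $8R/(\gamma_0\sqrt n)$.

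Apply part 2 of Theorem 1 with $Z$ the set of test inputs and with accuracy $\gamma_0/(2R)$. Let $f/\gamma^*\in\mathcal M$ be the approximating classifier, where $f\in\mathcal B$. Since $\gamma_0\le\gamma^*\le R$, the function $f$ has zero training ramp loss. Every test point that the network misclassifies has $yf(x)\le\gamma_0/2$, and so has ramp loss one. Applying Fatou's lemma over the two samples, first in $m$ and then in $s$, proves the bound. ∎

**Proof of Theorem 3.** The inputs lie in the open unit ball and are almost surely affinely independent, so Assumption 1 holds.

*The late phase.* The sum of the hidden signs is a linear function $v\cdot x$ with $|v|^2=8k^3$. The label equals
$$
(-1)^k\Big[\sigma(1)-\sigma(v\cdot x+k)+2\sum_{j=1}^{k-1}(-1)^{j-1}\sigma(v\cdot x+k-2j)\Big].
$$
Each nonconstant affine function here has a coefficient vector of norm at most $3k^{3/2}$. The sum of all these norms, weighted by the absolute outer coefficients, is at most $6k^{5/2}$.

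The kernel $2\,\mathbb P(G(x)>0,G(x')>0)-\frac12$ is twice a covariance. Hence $\Theta^{l+1}-\frac12\Theta^l$ is positive semidefinite, and so is $\Theta-2^{1-L}\Theta^1$. Thus $v\cdot x+b$ has $\mathcal H$-norm at most $2^{(L-1)/2}|(v,b)|$. Corollary 1 applies with $\gamma_0=2^{(1-L)/2}/(6k^{5/2})$, and its bound is at most $\varepsilon$.

*The kernel lower bound.* Let $f=\sum_ic_iK(\cdot,x_i)$ use $n'$ examples. At each position, independently choose one uniform letter of each hidden sign, and draw one common $\xi$. This defines a box of $2^k$ inputs of equal norm, indexed by $\{\pm1\}^k$. A uniform corner of the box has the test distribution, and the label on the box is the full parity.

Put $r=\lfloor\varepsilon\sqrt k\rfloor-1$. A given training letter belongs to the box with probability $1/(2k)$. So, except with probability
$$
n'\binom k{r+1}(2k)^{-r-1}\le n'\,2^{-r-1},
$$
every training string meets the box in at most $r$ positions. Then each $K(\cdot,x_i)$ depends on at most $r$ of the signs, and $f$ has degree at most $r$ on the box.

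We now use the argument of Aspnes et al. (1994). Suppose that $\{yf\le0\}$ contained fewer than $\sum_{j<(k-r)/2}\binom kj$ corners. Then a nonzero multilinear polynomial $Q$ of degree less than $(k-r)/2$ would vanish on that set, and the sum of $yfQ^2$ over the box would be positive. But $fQ^2$ has degree less than $k$, so this sum is zero, a contradiction.

The binomial law is symmetric and its atoms are at most $k^{-1/2}$. Hence
$$
\mathbb P(yf(x)\le0)\ge\frac12-\frac{r+1}{2\sqrt k}-n'\,2^{-r-1}\ge\frac12-\varepsilon
\qquad\text{when }n'\le\frac\varepsilon4\,2^{\varepsilon\sqrt k}.
$$

*The early phase.* By induction on the recursion of Section 3.1, $K_{\rm NT}$ is a function of $(x\cdot x',|x|,|x'|)$ that is strictly increasing in its first argument. For large $k$ we have $n\le\frac\varepsilon4\,2^{\varepsilon\sqrt k}$, so the lower bound applies to $f_{\rm SVM}=\sum_ic_iK_{\rm NT}(\cdot,x_i)$.

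Condition on the training sample, the test string and $|\xi|$. The vector $(\xi\cdot\xi_i)_{i\le n}$ then has a density. The $i$-th term of $f_{\rm SVM}$ depends only on the $i$-th coordinate of this vector, and it is strictly monotone in it when $c_i\ne0$. Since some $c_i\neq 0$, we have $f_{\rm SVM}(x)\ne0$ almost surely.

Part 1 of Theorem 1, with $Z=\{x\}$, now shows that for small $s$ the network has the same sign as $f_{\rm SVM}$ at $x$, with probability tending to one. Fatou's lemma gives
$$
\liminf_{s\to0}\ \liminf_{m\to\infty}\ \mathrm{Err}_m(s)\ge\mathbb P\big(yf_{\rm SVM}(x)\le0\big)\ge\tfrac12-\varepsilon .\qquad∎
$$
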